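\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algpseudocode,booktabs,enumitem,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ep}{\varepsilon_{\mathrm p}}
\newcommand{\dep}{\delta_{\mathrm p}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rms}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\aname}{\textsf{FedLadder}}
\newcommand{\Reuse}{\textsf{Reuse}}
\newcommand{\Track}{\textsf{Track}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
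\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf \aname: Optimal Oracle Complexity and Faster Private Rates for
Federated Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributionally robust federated learning, each client may apply a nonlinear function to an expectation over its own data. With $K$ clients and Lipschitz gradients, the best published methods for this problem reach gradient norm $\eps$ in $\tO(\min\{K\eps^{-3},\eps^{-4}\})$ oracle calls, while $\cO(\eps^{-3})$ calls suffice without the composition. We close this gap for low-dimensional inner functions. Our algorithm, \aname, makes $\tO(\sqrt p\,\eps^{-3})$ stochastic evaluations of a $p$-dimensional inner function, whatever the number of clients and the dimension of the model. For fixed $p$ this is optimal up to logarithms. For $p=1$, the case that arises in robust learning, the bound also covers all evaluations of the outer gradients. The result applies equally to conditional stochastic optimization and to finite-sum coupled compositional optimization. The algorithm keeps sampled clients for many steps, and it avoids overfitting to them by reweighting clients and imputing their inner values. The reweighting step also gives a differentially private federated method. For a smooth Lipschitz loss, $n$ records and privacy level $\ep$, its population gradient norm is $\tO(n^{-1/2}+(\sqrt d/(n\ep))^{2/3})$. This improves both terms of the known rate $\tO(n^{-1/3}+(\sqrt d/(n\ep))^{1/2})$.
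\end{abstract}

\section{Introduction}
Compositional optimization (CO) minimizes a nonlinear function of an expectation. Its basic form is
\begin{align}\label{eq:basic}
\min_{x\in\R^d} f(g(x)),\qquad g(x)=\E_\xi[g(x;\xi)]\in\R^p .
\end{align}
A main source of such problems is distributionally robust optimization (DRO), where $d$ is large and $p=1$. In federated learning (FL) the composition can enter in two ways. In the \emph{shared} form, studied by Khanduri et al.~\cite{feddro}, the inner function is averaged over all clients before $f$ is applied. In the \emph{per-client} form \cite{huang,gao}, every client applies an outer function to its own inner function, and the results are averaged.

Let $\eps$ be the target gradient norm. With smooth stochastic gradients, ordinary stochastic optimization takes $\Theta(\eps^{-3})$ oracle calls \cite{spider,arjevani}, and so does the shared form \cite{civr}. For the per-client form with $K$ clients, the best published bounds are $\cO(K\eps^{-3})$ \cite{msvr} and $\tO(\eps^{-4})$ \cite{mlmc}. With many clients, these are no better than the rate of plain stochastic gradient descent. There are three obstacles.

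\noindent{\bf [C1]:} Inner values are expensive. A gradient bias of order $\eps$ calls for some inner values of accuracy $\eps$, and each costs $\eps^{-2}$ records. Paying this in each of $\eps^{-2}$ steps already gives $\eps^{-4}$.

\noindent{\bf [C2]:} It is cheaper to keep a few clients and update their inner values. But the iterates then depend on these clients, which stop being representative of the population.

\noindent{\bf [C3]:} Adding noise limits such overfitting, but the norm of the noise grows with $\sqrt d$.

\begin{mdframed}
\centering\em
Can per-client CO be solved at the rate of ordinary stochastic optimization, for any number of clients and any model dimension?
\end{mdframed}
We show that it can when the inner dimension is small. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove that \aname\ needs $\tO(\sqrt p\,\eps^{-3})$ stochastic oracle calls (Theorem~\ref{thm:main}). For fixed $p$ this is {\bf optimal up to logarithms}, jointly in the accuracy, smoothness, noise level and initial gap. The expected work per client decreases linearly in $K$.
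\begin{itemize}[leftmargin=*]
\item For {\bf [C1]}, we split the gradient into corrections at dyadic scales. A correction of size $r$ needs inner values only to accuracy $r$.
\item For {\bf [C2]}, we use a {\bf ladder of reweighted samples}. Each group of samples is corrected by a noisier, and therefore less overfitted, group.
\item For {\bf [C3]}, the noisy answers are never used as search directions. They only train a rule that {\bf imputes inner values} for fresh clients.
\end{itemize}
\item Khanduri et al.\ leave open how to limit the privacy leakage caused by sharing inner values. We give a {\bf differentially private} protocol for their formulation that needs no trusted server (Theorem~\ref{thm:dp}). It improves the known population rate even for one client and no composition, where it raises the exponent of the privacy term in \cite{arora} from $1/2$ to $2/3$.
\end{itemize}

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The matrix $\nabla g\in\R^{d\times p}$ is the transposed Jacobian. For a random sequence $u=(u_1,\dots,u_T)$ we use the norm $\rms{u}=(\frac1T\sum_t\E\|u_t\|^2)^{1/2}$. The integer $\dn t\ell$ is $t$ rounded down to a multiple of $2^\ell$. The letter $C$ denotes universal constants, and $\tO$ hides logarithmic factors.

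\section{Problem}
Let $\omega$ be a random client from an arbitrary population, finite or not, and let $\xi$ be a random record of that client. We consider
\begin{align}\label{eq:prob}
\inf_{x\in\R^d}\Big\{\Phi(x)=h(x)+\E_\omega\big[f_\omega(g_\omega(x))\big]\Big\},\qquad g_\omega(x)=\E_{\xi|\omega}[g(x;\omega,\xi)]\in\R^p,
\end{align}
where $h(x)=\E_\zeta[h(x;\zeta)]$ is a non-compositional term. No similarity between the clients' data distributions is assumed.

\begin{rem}[Relation to other formulations]
With $h=0$, problem \eqref{eq:prob} is conditional stochastic optimization \cite{cso}. If $\omega$ is also uniform on $K$ values, it is finite-sum coupled compositional optimization \cite{fcco}. A stochastic outer function is covered by including its sample in $\omega$. The shared form of \cite{feddro} is the case of a single $\omega$, where $\xi$ consists of a random client and one of its records.
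\end{rem}

\subsection{Examples: robustness at each client}
Let $\mathcal L(x;\xi)\ge0$ be a bounded, Lipschitz and smooth loss, and let $\gamma>0$.

\smallskip\noindent\textbf{KL-regularized DRO.} Protecting every client against shifts of its own distribution gives the objective $\E_\omega[\gamma\log\E_{\xi|\omega}e^{\mathcal L(x;\xi)/\gamma}]$. Here $g=e^{\mathcal L/\gamma}$ and $f(y)=\gamma\log y$.

\smallskip\noindent\textbf{Variance regularization.} The usual surrogate for $\chi^2$-regularized DRO is $\E_\omega[\E_{\xi|\omega}\mathcal L+\mathrm{Var}_{\xi|\omega}(\mathcal L)/(2\gamma)]$. Here $h=\E[\mathcal L+\mathcal L^2/(2\gamma)]$, $g=\mathcal L$ and $f(y)=-y^2/(2\gamma)$.

\smallskip
In both cases $p=1$, and our assumptions hold once $f$ is extended linearly outside the range of $g$.

\paragraph{Related work.} Table~\ref{tab:comp} lists the closest results. Each earlier bound for the per-client form either grows with $K$ or has an exponent above $3$. Appendix~\ref{app:related} gives more detail and credits the ideas that we use.

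\begin{table}[t]
\centering\small
\caption{Total stochastic oracle calls needed for $\E\|\nabla\Phi\|\le\eps$. Bounds stated for the squared norm have been converted.}
\label{tab:comp}
\begin{tabular}{llll}
\toprule
\bf Algorithm & \bf Composition & \bf Calls & \bf Comment\\
\midrule
FedDRO \cite{feddro} & shared & $\cO(\eps^{-4})$ & samples need not be smooth\\
CIVR \cite{civr} & shared & $\cO(\eps^{-3})$ & \\
BSpiderBoost \cite{cso} & per-client & $\cO(\eps^{-5})$ & \\
Multilevel Monte Carlo \cite{mlmc} & per-client & $\tO(\eps^{-4})$ & \\
Extrapolation \cite{debias} & per-client & $\cO(\eps^{-3.5})$ & needs higher derivatives of $f$\\
MSVR \cite{msvr} & per-client & $\cO(K\eps^{-3})$ & \\
\aname\ (this paper) & both & $\tO(\sqrt p\,\eps^{-3})$ & lower bound $\Omega(\eps^{-3})$ \cite{arjevani}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
A map is \emph{$L$-smooth} if its derivative is $L$-Lipschitz. All constants below are positive.

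\begin{assump}[Lipschitzness]\label{ass:lip}
Every $f_\omega$ is $B_f$-Lipschitz and $L_f$-smooth. Every $g(\cdot;\omega,\xi)$ is $B_g$-Lipschitz and $L_g$-smooth. For all $x,x'$ we have $\E\|\nabla h(x;\zeta)-\nabla h(x';\zeta)\|^2\le L_h^2\|x-x'\|^2$.
\end{assump}

\begin{assump}[Variance and initial gap]\label{ass:var}
The gradient $\nabla h(x;\zeta)$ is unbiased and has variance at most $\sigma_h^2$. For all $x$ and $\omega$ we have $\E_{\xi|\omega}\|g(x;\omega,\xi)-g_\omega(x)\|^2\le\sigma_g^2$. The starting point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.
\end{assump}

The conditions on $f$ and $g$ are the usual ones in smooth conditional stochastic optimization \cite{cso}. Define
\[
L=L_h+B_fL_g+B_g^2L_f,\qquad \sigma=\sigma_h+B_fB_g+B_gL_f\sigma_g .
\]
By the chain rule, $\Phi$ is $L$-smooth, and every map $x\mapsto\nabla g(x;\omega,\xi)\nabla f_\omega(g_\omega(x))$ is $L$-Lipschitz.

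\begin{defn}[$\eps$-stationary point]
A random point $\hat x$ is $\eps$-stationary if $\E\|\nabla\Phi(\hat x)\|\le\eps$.
\end{defn}

\begin{defn}[Oracle complexity]
An algorithm may draw clients, and it may draw records from a client that it has drawn. A \emph{stochastic call} returns either $g(x;\omega,\xi)$ and $\nabla g(x;\omega,\xi)$ at one point, or $\nabla h(\cdot;\zeta)$ at two points for a fresh $\zeta$. Evaluating an old record at a new point counts as a new call. An \emph{outer call} returns $\nabla f_\omega(y)$ at one point $y$.
\end{defn}

Outer calls use no records. In the examples above, $f$ is a known elementary function.

\begin{defn}[Adaptive queries]
Let $P$ be a distribution. A \emph{query} is a measurable map $q$ from its sample space to the unit ball of a Euclidean space, and $Pq=\E_{z\sim P}\,q(z)$. A subroutine receives queries one at a time from an \emph{analyst}. Each query may depend on the earlier answers, and on outside randomness that is independent of the subroutine's samples and noise.
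\end{defn}

When several subroutines with independent samples and noise interact through their answers, each may regard all the others as part of its analyst.

\section{Federated non-convex CO algorithms}

\subsection{The cost of keeping clients}
We begin with an informal count, taking all constants equal to one. Steps have length $\eps$, so an epoch of $1/\eps$ steps covers unit distance. We can afford about $\eps^{-2}$ calls per epoch.

Consider a gradient correction of size $r$. It changes $H=1/r$ times per epoch, and estimating it to accuracy $\eps$ takes $m=r^2/\eps^2$ clients. One inner value of accuracy $r$ costs $H^2$ calls. Using fresh clients each time therefore costs $mH^3=\eps^{-2}/r$, which is too much. On the other hand, following the \emph{change} in a client's inner value through $k$ consecutive updates costs only about $k^2$ calls. For every dyadic $k\le H$, we can thus afford $m$ new clients in each window of length $k$.

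Only the clients of the longest window know their actual inner values. The others know them up to an offset, which is described by $\tO(p)$ bits. We will let the clients of each window teach those of the next shorter windows how to impute this offset. The search direction comes from clients that are used only once.

\subsection{Reusing samples}
Algorithm~\ref{alg:reuse} keeps $J+1$ groups of samples. Group $j+1$ adds twice as much noise as group $j$. Group $j$ adjusts its weights so as to agree with group $j+1$.

\begin{algorithm}[t]
\caption{$\Reuse(m,T,\kappa)$}\label{alg:reuse}
\begin{algorithmic}[1]
\State \textbf{Set} $\lambda=\ln m$, $J=\lceil\frac12\log_2m\rceil$, $s_j=\dfrac{2^{j+2}\sqrt T}{m\kappa}$, $\beta_j=2^{2-j}\kappa\sqrt\lambda$, $\eta_j=\dfrac{\beta_j}{s_j\sqrt{5T}}$
\State \textbf{Initialize} independent samples $z_i^j\sim P$ and weights $w_i^j=1$, for $1\le i\le m$ and $0\le j\le J$
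\For{$t=1$ to $T$}
\State Receive a query $q_t$
\State For $j\le J$: $v_t^j=\frac1m\sum_iw_i^jq_t(z_i^j)$ and $a_t^j=v_t^j+\mathcal N(0,s_j^2\Id)$
\State For $j<J$ and all $i$: $w_i^j\gets\mathrm{clip}_{[0,2]}\big(w_i^j+\eta_j\ip{q_t(z_i^j)}{a_t^{j+1}-a_t^j}\big)$
\State \textbf{Answer} $a_t^0$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accuracy of \Reuse]\label{thm:reuse}
Let $T\ge m\ge3$ and $0<\kappa\le1/(4\sqrt\lambda)$. For every analyst, the noise-free parts $v_t^0$ of the answers satisfy
\[
\rms{v^0-Pq}\le C\lambda^{5/4}/\sqrt m .
\]
The same holds for independent samples whose laws average to $P$ within each group.
\end{theorem}

The bound depends on neither $T$ nor the dimension. The answers themselves contain a great deal of noise, and the next subroutine removes it.

\subsection{Imputing inner values}
Let $H$ be a power of two. A \emph{window} is a dyadic interval of $\{0,\dots,H-1\}$. The whole set is the \emph{root}. Every other window $W$ has a parent $W^+$ of twice its length.

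\begin{defn}[Windowed stream]\label{def:win}
A stream of queries $Q_0,\dots,Q_{H-1}$ is \emph{$(\Lambda,m)$-windowed} if there is a finite label set $\cY$ with $\ln|\cY|\le\Lambda$ such that the following holds for every non-root window $W$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Together with $Q_t$, for $t\in W$, the analyst supplies a query $Q_t^W(\cdot,y)$ for each $y\in\cY$.
\item There is a $\cY$-valued map $Y_W$, fixed when the first query of $W$ is supplied, such that $\|\E_{z\sim P}\,Q_t^W(z,Y_W(z))-PQ_t\|\le1/m$ for all $t\in W$.
\end{enumerate}
\end{defn}

In our application $Y_W(z)$ is the expensive offset, and Algorithm~\ref{alg:track} never evaluates it. The score function $S_W$ in the algorithm is stored implicitly, through the past answers. To compute $q^W(z)$ one needs only the values $Q_t^W(z,\cdot)$ for the times $t\in W$ seen so far.

\begin{algorithm}[t]
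\caption{$\Track(m,H,\Lambda)$}\label{alg:track}
\begin{algorithmic}[1]
\State \textbf{Set} $\lambda=\ln m$, $R=m\lceil\sqrt\Lambda\rceil$, $T_W=R|W|$, $s_W=16\sqrt{\lambda T_W}/m$, $\theta_W=\sqrt\Lambda/(s_W\sqrt{T_W})$
\State \textbf{Initialize} for every window $W$ its own copy of $\Reuse(m,T_W,1/(4\sqrt\lambda))$, and $S_W\equiv0$
\For{$t=0$ to $H-1$}
\State Receive $Q_t$ and the queries $Q_t^W$
\For{$R$ rounds}
\State Let $q^{\rm root}=Q_t$. For every other window $W\ni t$, let
\Statex\hspace{2cm} $q^W(z)=\sum_y\pi_W(y|z)\,Q_t^W(z,y)$, where $\pi_W(y|z)\propto e^{S_W(z,y)}$
\State For every $W\ni t$, submit $q^W$ to the copy of $W$ and obtain its answer $a^W$
\State For every non-root $W\ni t$: $S_W(z,y)\gets S_W(z,y)+\theta_W\ip{a^{W^+}-a^W}{Q_t^W(z,y)}$
\EndFor
\State Let $\bar q_t$ be the average of the $R$ queries $q^{\{t\}}$
\State \textbf{Answer} $\widehat Q_t$, the mean of $\bar q_t$ over $m$ fresh samples
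\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accuracy of \Track]\label{thm:track}
Let $m\ge3$ and $\Lambda\ge1$. For every analyst that supplies a $(\Lambda,m)$-windowed stream,
\[
\rms{\widehat Q-PQ}\le C\log(2H)\,\lambda^{5/4}\Lambda^{1/4}/\sqrt m .
\]
The queries of each window are evaluated on $\cO(m\lambda)$ samples in total.
\end{theorem}

\subsection{The optimization algorithm: \aname}\label{sec:alg}
Let $\eps\le\sigma$. The epoch length $I=2^M$ is the least power of two that is at least $\sigma/\eps$. For $0\le\ell\le M$ put
\begin{gather*}
\bar M=100(M+1),\qquad r_\ell=2^\ell\eps,\qquad u_\ell=\frac{r_\ell}{\bar MB_gL_f},\qquad \Gamma_\ell=\frac{u_\ell}{\sqrt p}\,\mathbb Z^p,\\
\Lambda=2p\ln(9\bar M\sqrt p\,I),\qquad m_\ell=\big\lceil C_0\sqrt p\,4^\ell\ln^7(3p\sigma/\eps)\big\rceil,\qquad \delta=\frac1{6Im_M},
\end{gather*}
where $C_0$ is a large universal constant. Let $[y]_\ell$ be a nearest point to $y$ in the lattice $\Gamma_\ell$, so that $\|[y]_\ell-y\|\le u_\ell/2$. A \emph{$k$-mean} is the median-of-means estimate of Lemma~\ref{lem:mom}. It uses $\cO(k\log(1/\delta))$ records, and with probability $1-\delta$ its error is at most $1/\sqrt k$ standard deviations.

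Fix an epoch and number its iterates $x_0,\dots,x_{I-1}$. A \emph{sample} $z=(\omega,\xi_0,\xi_1,\dots)\sim P$ is a client together with a sequence of independent records of that client. We now define several functions of $z$. Each $k$-mean below reads its own fixed segment of $\xi_1,\xi_2,\dots$, and it is computed only when needed.

For $t>0$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. For multiples $t$ of $2^\ell$, define estimates $y_t^\ell(z)\in\Gamma_\ell$ of $g_\omega(x_t)$ by
\begin{align}
y_0^\ell&=\big[\text{$k$-mean of } g(x_0;\omega,\xi)\big]_\ell, && k=(\bar MI/2^\ell)^2,\label{eq:y0}\\
y_t^\ell&=y_{t^-}^\ell+\big[\text{$k$-mean of } g(x_t;\omega,\xi)-g(x_{t^-};\omega,\xi)\big]_\ell, && k=(\bar M(t-t^-)/2^\ell)^2.\label{eq:yt}
\end{align}
Let $\Pi$ be the projection onto the unit ball, and set $X^{M+1}_0=0$. The correction at scale $\ell$ is
\begin{align}\label{eq:Q}
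Q_t^\ell(z)=\Pi\bigg(\frac{X_t^\ell(z)-X^{\ell+1}_{\dn t{\ell+1}}(z)}{2r_\ell}\bigg),\qquad X_t^\ell(z)=\nabla g(x_t;\omega,\xi_0)\nabla f_\omega(y_t^\ell(z)).
\end{align}
Indexed by $t/2^\ell$, these form a stream of $H_\ell=2^{M-\ell}$ queries.

The labels for this stream are the pairs $(y,y')\in\Gamma_\ell\times\Gamma_{\ell+1}$ with $\|y\|,\|y'\|\le4r_M/(B_gL_f)$. Let $W$ be a non-root window whose first time is $a$, and put $a'=\dn a{\ell+1}$. Let $c_a(z)$ be a $1$-mean of $g(x_a;\omega,\xi)$. We define $Q_t^{\ell,W}(z,(y,y'))$ by \eqref{eq:yt} and \eqref{eq:Q}, starting the recursion from the substitutes
\begin{align}\label{eq:sub}
y_a^\ell\gets[c_a]_\ell+y,\qquad y_{a'}^{\ell+1}\gets[c_a]_{\ell+1}+y'.
\end{align}
Algorithm~\ref{alg:main} combines the scales.

\begin{algorithm}[t]
\caption{\aname}\label{alg:main}
\begin{algorithmic}[1]
\For{each of $\lceil4L\Delta/(\eps^2I)\rceil$ epochs}
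\State Call the current point $x_0$. Start a new $\Track(m_\ell,H_\ell,\Lambda)$ for each $0\le\ell\le M$
\For{$t=0$ to $I-1$}
\For{each $\ell\le M$ such that $2^\ell$ divides $t$}
\State Submit $Q_t^\ell$ and the queries $Q_t^{\ell,W}$ to tracker $\ell$, and obtain $\widehat Q_t^\ell$
\State Let $\hat h_t^\ell$ be the mean of $\nabla h(x_t;\zeta)-\mathbf 1_{\{\ell<M\}}\nabla h(x_{\dn t{\ell+1}};\zeta)$ over $m_\ell$ fresh $\zeta$
\EndFor
\State $G_t=\sum_{\ell=0}^M\big(2r_\ell\widehat Q^\ell_{\dn t\ell}+\hat h^\ell_{\dn t\ell}\big)$ and $x_{t+1}=x_t-\frac\eps L\,G_t/\|G_t\|$, with $0/0=0$
\EndFor
\EndFor
\State \textbf{Return} $x_t$ for a uniformly random epoch and a uniformly random $t<I$
\end{algorithmic}
\end{algorithm}

\section{Main result: Convergence of \aname}

\begin{theorem}[Convergence of \aname]\label{thm:main}
Let Assumptions~\ref{ass:lip} and~\ref{ass:var} hold, and let $0<\eps\le\sigma$. Algorithm~\ref{alg:main} returns an $\eps$-stationary point of \eqref{eq:prob} after
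\begin{align}\label{eq:rate}
\tO\bigg(\sqrt p\,\Big(\frac{L\Delta\sigma}{\eps^3}+\frac{\sigma^2}{\eps^2}\Big)\bigg)
\end{align}
stochastic calls. The hidden factor is a fixed power of $\ln(3p\sigma/\eps)$. If $p=1$, the number of outer calls also satisfies \eqref{eq:rate}.
\end{theorem}

Neither $d$ nor the number of clients appears in \eqref{eq:rate}, even inside the logarithms. The number of stochastic calls is below $\eps^{-4}$ whenever $p\ll\eps^{-2}$. For general $p$, enumerating the labels takes $(3p\sigma/\eps)^{\cO(p)}$ outer calls and vector operations per epoch, which is polynomial for fixed $p$.

\begin{cor}[Optimality]
Fix $p$, and let $\eps\le c\min\{\sigma,\sqrt{L\Delta}\}$ for a small universal constant $c$. In the worst case over $d$ and over problems \eqref{eq:prob} with parameters $L,\sigma,\Delta$, the number of stochastic calls needed for an $\eps$-stationary point is $\widetilde\Theta(L\Delta\sigma\eps^{-3}+\sigma^2\eps^{-2})$.
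\end{cor}

The lower bound is Theorem~3 of Arjevani et al.~\cite{arjevani}. It states that, for $\eps$ below a constant times $\sqrt{L_h\Delta}$ and in high enough dimension, every randomized algorithm needs $\Omega(L_h\Delta\sigma_h\eps^{-3}+\sigma_h^2\eps^{-2})$ two-point calls for some $h$ satisfying our assumptions. We apply it with $f_\omega\equiv0$, $g\equiv0$, $L_h=L/2$ and $\sigma_h=\sigma/2$.

\begin{cor}[Linear speedup]
If samples are drawn from $K$ equally likely clients, each client makes in expectation at most a $1/K$ fraction of the number of calls in \eqref{eq:rate}.
\end{cor}

This holds because the number of stochastic calls spent on a sample is fixed before the sample is drawn.

\paragraph{Privacy.} We now turn to the shared form $\Phi=h+f\circ g$ of \cite{feddro}. Each client $k\le K$ holds $n$ independent records from its own distribution $P_k$. The functions $h$ and $g$ are the means of $h(\cdot;z)$ and $g(\cdot;z)$ under $P=\frac1K\sum_kP_k$. A protocol is \emph{$(\ep,\dep)$-private} if the full sequence of messages sent by each client is $(\ep,\dep)$-differentially private with respect to replacing one of its records, whatever the other parties do.

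Assume that $f$ is $B_f$-Lipschitz and $L_f$-smooth, that $g$ is $B_g$-Lipschitz, and that $\Phi(x_0)-\inf\Phi\le\Delta$. Assume also that, for every record $z$, the vector
\[
V(x;z)=\big(\nabla h(x;z),\;B_f\nabla g(x;z),\;B_gL_f\,g(x;z)\big)\in\R^D,\qquad D=d+dp+p,
\]
has Euclidean norm at most $B_V$ and is $L_V$-Lipschitz in $x$.

\begin{theorem}[Private population rate]\label{thm:dp}
Let $\ep\le1$, $\dep\le1/3$ and $n\ge3(\lceil\log_2nK\rceil+2)^2$. There is an $(\ep,\dep)$-private protocol whose output satisfies
\[
\E\|\nabla\Phi(\hat x)\|=\tO\Big(\frac{B_V}{\sqrt{nK}}+(L_V\Delta B_V)^{1/3}\,\Upsilon^{2/3}+B_V\Upsilon\Big),\qquad \Upsilon=\frac{\sqrt{D\ln(1/\dep)}}{\ep\,n\sqrt K}.
\]
The hidden factor is a fixed power of $\ln(nK)$. The running time is polynomial in $n$, $K$, $D$ and $L_V\Delta/B_V^2$.
\end{theorem}

Without a compositional term, $V=\nabla h$ and $D=d$, and the assumptions say that the loss is Lipschitz and smooth. For $K=1$ the rate is then $\tO(n^{-1/2}+(\sqrt d/(n\ep))^{2/3})$. Arora et al.~\cite{arora} obtain the exponent $2/3$ for the empirical gradient, but only $\tO(n^{-1/3}+(\sqrt d/(n\ep))^{1/2})$ for the population gradient. By Theorem~\ref{thm:dp}, their empirical rate carries over to the population at the price of the sampling error $n^{-1/2}$.

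\section{Conclusion and limitations}
For a fixed inner dimension, composing at each client costs only logarithmic factors in oracle complexity. Several questions remain. We do not prove that the factor $\sqrt p$ is necessary, and our computation is exponential in $p$. We assume that individual samples of $g$ are Lipschitz and smooth, which is more than \cite{feddro} assumes. The number of communication rounds is polynomial, but it is larger than that of the methods in Table~\ref{tab:comp} that use variance reduction. We do not prove that the exponent $2/3$ in Theorem~\ref{thm:dp} is optimal. Finally, our logarithmic factors are large, and we report no experiments.

\newpage
\section*{Appendix}
\appendix

\section{Related work}\label{app:related}
\paragraph{Per-client CO.} Hu et al.~\cite{cso} obtain $\cO(\eps^{-5})$ under our assumptions on $f$ and $g$. They also prove lower bounds, but for an oracle that returns a biased gradient estimate. Those bounds do not apply to a method that works with inner values and returns to a client. Multilevel estimators reduce the cost to $\tO(\eps^{-4})$ \cite{mlmc}, and extrapolation gives $\cO(\eps^{-3.5})$ when $f$ has more derivatives \cite{debias}. The methods of \cite{fcco,msvr,gao} maintain an inner estimate for every client. Without composition, tight lower bounds are known for expectations \cite{arjevani} and for finite sums of individually smooth functions \cite{peng}.

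\paragraph{Private non-convex optimization.} The empirical and population rates of \cite{arora} are still the benchmarks in recent work \cite{xu}. Warm starts improve them in low dimension \cite{luw}. Our notion of privacy without a trusted server is that of \cite{lgr}, which gives variance-reduced federated methods for the empirical problem.

\paragraph{Sources of the techniques.} The decomposition \eqref{eq:Q} combines nested variance reduction \cite{spider,snvrg} with multilevel Monte Carlo \cite{giles,mlmc}. The use of privacy to prevent overfitting comes from \cite{dwork,bassily}. Those transfer theorems leave a bias of the order of the privacy parameter, which is too large here. Lemma~\ref{lem:weights} was suggested by the posterior view of \cite{jung}. Lemma~\ref{lem:rung} adapts the classical analysis of online least squares \cite{lms}. The idea of removing high-dimensional noise by fitting a small model is behind the projection mechanism \cite{ntz} and private multiplicative weights \cite{pmw}. A single window of \Track\ can be seen as an online, noisy form of the simulation of short auxiliary inputs in \cite{jp}. The step that we add is to apply such corrections recursively, so that no expensive model is ever evaluated on many fresh clients.

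\section{Useful lemmas}
A random transcript is $(\varepsilon,\delta)$-private for a record if, for any two values of that record and with all other records fixed, the two laws satisfy $\Pr[A]\le e^\varepsilon\Pr'[A]+\delta$ for every event $A$.

\begin{lem}[Gaussian composition \cite{zcdp}]\label{lem:gauss}
Suppose that, given the earlier releases, only $T$ prescribed releases of an interactive procedure depend on a certain record. Suppose that each of these is a vector plus fresh $\mathcal N(0,s^2\Id)$ noise, and that replacing the record changes the vector by at most $c$. Put $\rho=Tc^2/(2s^2)$. Then for every $\delta\in(0,1)$ the transcript is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private for that record.
\end{lem}

\begin{lem}[Median of means, see \cite{hs}]\label{lem:mom}
Let $\E\|X-\E X\|^2\le v^2$, $k\in\mathbb N$ and $\delta\le1/2$. From $\cO(k\log(1/\delta))$ independent copies of $X$, one can select a subset whose average is within $v/\sqrt k$ of $\E X$ with probability at least $1-\delta$.
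\end{lem}
\begin{proof}
Form $\cO(\log(1/\delta))$ groups of size $36k$. By Chebyshev's inequality, each group mean is within $v/(3\sqrt k)$ of $\E X$ with probability at least $3/4$. By Hoeffding's inequality, more than half are this accurate with probability $1-\delta$. Select the group mean that is the center of the smallest ball containing more than half of the group means. This ball has radius at most $2v/(3\sqrt k)$ and contains an accurate group mean.
\end{proof}

\begin{lem}[Normalized descent, see \cite{cm}]\label{lem:descent}
Let $\Phi$ be $L$-smooth with $\Phi(x_0)-\inf\Phi\le\Delta$. Take $N\ge4L\Delta/\eps^2$ steps $x_{t+1}=x_t-\frac\eps LG_t/\|G_t\|$. If $\rms{G-\nabla\Phi(x)}\le\eps/8$, then a uniformly random one of $x_0,\dots,x_{N-1}$ is $\eps$-stationary.
\end{lem}
\begin{proof}
Let $e_t=\|G_t-\nabla\Phi(x_t)\|$. Then $\ip{\nabla\Phi(x_t)}{G_t/\|G_t\|}\ge\|\nabla\Phi(x_t)\|-2e_t$, also when $G_t=0$. Smoothness gives
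$\|\nabla\Phi(x_t)\|\le\frac L\eps(\Phi(x_t)-\Phi(x_{t+1}))+2e_t+\frac\eps2$.
The expected average of the right side is at most $\frac\eps4+\frac\eps4+\frac\eps2$.
\end{proof}

\section{Proof of Theorem \ref{thm:reuse}}
Condition on the outside randomness. The queries are then functions of the transcript $(a_t^j)_{t,j}$. Note that $\lambda\ge1$ and $\beta_j\le2^{-j}$. Also $\eta_j\le1$, because $T\ge m$.

\begin{lem}[\bf Privacy of each group]\label{lem:priv}
The transcript is $(\ln(1+\beta_j),1/m)$-private for every sample of group $j$.
\end{lem}
\begin{proof}
The weight $w_i^j$ is a function of $z_i^j$ and the past transcript. So, given the past transcript, replacing $z_i^j$ changes only $v_t^j$, and by at most $4/m$. Lemma~\ref{lem:gauss} applies with $\rho=\kappa_j^2/2$, where $\kappa_j=2^{-j}\kappa$. For $\delta=1/m$ the privacy parameter is $\kappa_j^2/2+\kappa_j\sqrt{2\lambda}\le2\kappa_j\sqrt\lambda=\beta_j/2\le\ln(1+\beta_j)$.
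\end{proof}

Fix a group $j$. Write $z_i$, $\beta$, $s$, $\eta$ for its samples and parameters, and let $A_tw=\frac1m\sum_iw_iq_t(z_i)$.

\begin{lem}[\bf Good weights exist]\label{lem:weights}
There is a random $w^*\in[1-\beta,1+\beta]^m$ such that $\rms{Aw^*-Pq}^2\le10/m$.
\end{lem}
\begin{proof}
Let $F(z)=(q_1(z),\dots,q_T(z))/\sqrt T$, so that $\|F\|\le1$. The compact convex set
\[
\mathcal K=\Big\{\frac1m\sum_iw_iF(z_i):|w_i-1|\le\beta\Big\}
\]
has support function $\frac1m\sum_i\psi(\ip{\cdot}{F(z_i)})$, where $\psi(u)=u+\beta|u|$. Let $e$ be $PF$ minus its projection onto $\mathcal K$. We must show that $\E\|e\|^2\le10/m$. By the optimality condition for the projection, $e$ maximizes the $1$-strongly concave function
\[
u\mapsto\ip u{PF}-\frac1m\sum_i\psi(\ip u{F(z_i)})-\frac12\|u\|^2,
\]
and it satisfies
\begin{align}\label{eq:dual}
\|e\|^2=\ip e{PF}-\frac1m\sum_i\psi(\ip e{F(z_i)}).
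\end{align}
Define $e_i$ in the same way, with the $i$th summand deleted. That summand is $(2/m)$-Lipschitz, so $\|e-e_i\|\le2/m$. Taking all weights equal to one shows that $\|e_i\|\le2$.

Let $\phi_i(z)=\ip{e_i}{F(z)}\in[-2,2]$. This function is determined by the transcript and the samples other than $z_i$. Let $z_i'$ be an independent copy of $z_i$. By symmetry, $\phi_i(z_i')$ has the law that $\phi_i(z_i)$ would have if the algorithm were run with $z_i'$ in place of $z_i$. Applying Lemma~\ref{lem:priv} to the positive and negative parts of $\phi_i$ gives
\[
\E\phi_i^+(z_i')\le(1+\beta)\E\phi_i^+(z_i)+\tfrac2m,\qquad
\E\phi_i^-(z_i')\ge(1-\beta)\E\phi_i^-(z_i)-\tfrac2m .
\]
Hence $\E\phi_i(z_i')\le\E\psi(\phi_i(z_i))+4/m$. Replacing $e_i$ by $e$ changes the left side by at most $2/m$ and the right side by at most $4/m$. Thus
\[
\E\ip e{F(z_i')}-\E\psi(\ip e{F(z_i)})\le10/m .
\]
The laws of the $z_i'$ average to $P$. Averaging over $i$ and using \eqref{eq:dual} completes the proof.
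\end{proof}

\begin{lem}[\bf One rung of the ladder]\label{lem:rung}
For $j<J$ we have $\rms{v^j-Pq}\le\rms{v^{j+1}-Pq}+19\lambda^{1/4}/\sqrt m$.
\end{lem}
\begin{proof}
Give $\R^m$ the inner product $\ip w{w'}_m=\frac1m\sum_iw_iw_i'$. The adjoint of $A_t$ is $(A_t^*b)_i=\ip{q_t(z_i)}b$, and it has norm at most one. Let $w_t$ be the weights used at time $t$. Write $v_t=v_t^j=A_tw_t$, $v_t'=v_t^{j+1}$ and $v_t^*=A_tw^*$. Then
\[
b_t:=a_t^{j+1}-a_t^j=v_t'-v_t+\nu_t,
\]
where $\nu_t\sim\mathcal N(0,5s^2\Id)$ is independent of the samples and the past. In particular $\E\|A_t^*\nu_t\|_m^2\le5s^2$, whatever the dimension.

Clipping is the projection onto $[0,2]^m$, which contains $w^*$. So
\[
\|w_{t+1}-w^*\|_m^2\le\|w_t-w^*\|_m^2+2\eta\ip{b_t}{v_t-v_t^*}+\eta^2\|A_t^*b_t\|_m^2 .
\]
Summing over $t$ and using $\|w_1-w^*\|_m\le\beta$ gives
\begin{align}\label{eq:lms}
2\sum_t\ip{v_t-v_t'}{v_t-v_t^*}\le\frac{\beta^2}\eta+\underbrace{2\sum_t\ip{\nu_t}{v_t-v_t^*}}_{\text{Term I}}+\underbrace{\eta\sum_t\|A_t^*b_t\|_m^2}_{\text{Term II}} .
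\end{align}
The vector $w^*$ depends on the noise, so we split Term I as
\[
2\sum_t\ip{\nu_t}{v_t-A_t\mathbf1}+2\Big\langle\sum_tA_t^*\nu_t,\;\mathbf1-w^*\Big\rangle_m .
\]
The first sum has mean zero. The vectors $A_t^*\nu_t$ are martingale differences, so by Cauchy--Schwarz the second part has mean at most $2\beta s\sqrt{5T}$. Since $\eta\le1$, Term II has mean at most $\sum_t\E\|v_t-v_t'\|^2+5\eta Ts^2$.

Insert these bounds into \eqref{eq:lms}, and use the identity $2\ip{v-v'}{v-v^*}-\|v-v'\|^2=\|v-v^*\|^2-\|v'-v^*\|^2$. With our choice of $\eta$, and since $\beta s=16\sqrt{\lambda T}/m$, we get
\[
\rms{v-v^*}^2\le\rms{v'-v^*}^2+\frac{4\beta s\sqrt{5T}}T\le\rms{v'-v^*}^2+\frac{144\sqrt\lambda}m .
\]
Take square roots, and use Lemma~\ref{lem:weights} to replace $v^*$ by $Pq$ on both sides. The claim follows because $12+2\sqrt{10}<19$.
\end{proof}

For the last group, $v_t^J=A_t\mathbf1$ and $\|A_t(\mathbf1-w^*)\|\le\beta_J\le m^{-1/2}$. Lemma~\ref{lem:weights} then gives $\rms{v^J-Pq}\le5/\sqrt m$. Applying Lemma~\ref{lem:rung} a total of $J=\cO(\lambda)$ times proves Theorem~\ref{thm:reuse}.\qed

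\section{Proof of Theorem \ref{thm:track}}
Index the rounds by $\tau$, and let $t$ denote the time to which round $\tau$ belongs. The copy of \Reuse\ for window $W$ answers $a_\tau^W=v_\tau^W+\mathcal N(0,s_W^2\Id)$. Define its sampling error and its imputation error by
\[
e_\tau^W=v_\tau^W-Pq_\tau^W,\qquad d_\tau^W=Pq_\tau^W-PQ_t .
\]
Theorem~\ref{thm:reuse} applies to each copy, so $\rms{e^W}\le\bar e:=C\lambda^{5/4}/\sqrt m$. At the root, $d^W=0$.

\begin{lem}[\bf One window]\label{lem:window}
For a non-root window $W$, with sums taken over its $T_W$ rounds,
\[
\sum_\tau\E\|d_\tau^W\|^2\le\sum_\tau\E\big\|d_\tau^{W^+}+e_\tau^{W^+}-e_\tau^W\big\|^2+\frac{88\sqrt{\Lambda\lambda}}m\,T_W .
\]
\end{lem}
\begin{proof}
Drop the subscript $W$ from $\theta$, $s$, $T$, $\pi$ and $Y$. We have $\theta\le1$, because $s\sqrt T=16\sqrt\lambda\,T/m\ge\sqrt\Lambda$. The potential
\[
U_\tau=\E_{z\sim P}\big[-\ln\pi_\tau(Y(z)|z)\big]
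\]
is nonnegative, and initially it is at most $\Lambda$.

Condition on all samples and on everything before the noise of round $\tau$ is drawn. This fixes $Y$, $\pi_\tau$, the queries of the round, and $b=v_\tau^{W^+}-v_\tau^W$, which has norm at most $4$. Since $s_{W^+}^2=2s^2$, we have $a_\tau^{W^+}-a_\tau^W=b+\nu$ with $\nu\sim\mathcal N(0,3s^2\Id)$. The update of the scores gives
\[
U_{\tau+1}-U_\tau=\E_z\Big[\ln\sum_y\pi_\tau(y|z)e^{\theta\ip{b+\nu}{Q_t^W(z,y)}}-\theta\ip{b+\nu}{Q_t^W(z,Y(z))}\Big].
\]
For each $z$,
\begin{align*}
\E_\nu\ln\sum_y\pi_\tau(y|z)e^{\theta\ip{b+\nu}{Q_t^W(z,y)}}
&\overset{(a)}\le\tfrac32\theta^2s^2+\ln\sum_y\pi_\tau(y|z)e^{\theta\ip b{Q_t^W(z,y)}}\\
&\overset{(b)}\le\tfrac32\theta^2s^2+\theta\ip b{q_\tau^W(z)}+\tfrac12\theta^2\|b\|^2 .
\end{align*}
Here $(a)$ uses Jensen's inequality, the Gaussian moment generating function and $\|Q_t^W\|\le1$, and $(b)$ is Hoeffding's lemma. Definition~\ref{def:win}(ii) and $\theta\le1$ now give
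\begin{align*}
\E_\nu[U_{\tau+1}-U_\tau]&\le\theta\Big(\ip b{d_\tau^W}+\tfrac12\|b\|^2\Big)+\frac{4\theta}m+\tfrac32\theta^2s^2\\
&=\frac\theta2\Big(\|b+d_\tau^W\|^2-\|d_\tau^W\|^2\Big)+\frac{4\theta}m+\tfrac32\theta^2s^2 .
\end{align*}
By the definitions, $b+d_\tau^W=d_\tau^{W^+}+e_\tau^{W^+}-e_\tau^W$. Take expectations, sum over $\tau$ and multiply by $2/\theta$. The additive term is
\[
\frac{2\Lambda}\theta+3\theta s^2T+\frac{8T}m=5s\sqrt{\Lambda T}+\frac{8T}m\le\frac{88\sqrt{\Lambda\lambda}}m\,T.\qedhere
\]
\end{proof}

The windows of length $2^i$ partition the $RH$ rounds. Let $\bar d_i$ be the norm $\rms\cdot$ of their concatenated imputation errors. Summing Lemma~\ref{lem:window} over these windows and using the triangle inequality gives
\[
\bar d_i\le\bar d_{i+1}+2\bar e+10(\Lambda\lambda)^{1/4}/\sqrt m .
\]
Since $\bar d_{\log_2H}=0$, we obtain $\bar d_0\le C\log(2H)\lambda^{5/4}\Lambda^{1/4}/\sqrt m$. By convexity, $\rms{P\bar q-PQ}\le\bar d_0$. The fresh samples add an error of at most $1/\sqrt m$. Each window uses at most $(J+2)m$ samples. This proves Theorem~\ref{thm:track}.\qed

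\section{Proof of Theorem \ref{thm:main}}
We first study the functions of Section~\ref{sec:alg} for a fixed path $x_0,\dots,x_t$ with steps of length at most $\eps/L$, and an independent sample $z\sim P$. The bounds hold for every such path, so they hold for the path that the algorithm takes. We use throughout that $\sigma\le r_M=I\eps$, $B_gL_f\sigma_g\le\sigma$ and $B_g^2L_f\le L$.

Call $z$ \emph{good} if all its $k$-means up to time $t$, including the references $c_a$, have the accuracy stated in Lemma~\ref{lem:mom}. There are at most $3I$ of them. So $z$ fails to be good with probability at most $3I\delta=1/(2m_M)$.

\begin{lem}[\bf Inner estimates]\label{lem:inner}
If $z$ is good, then $\|y_{t'}^\ell-g_\omega(x_{t'})\|\le r_\ell/(50B_gL_f)$ for all $\ell\le M$ and all multiples $t'\le t$ of $2^\ell$.
\end{lem}
\begin{proof}
The $k$-mean in \eqref{eq:y0} has error at most $\sigma_g2^\ell/(\bar MI)\le u_\ell$. The random vector in \eqref{eq:yt} has norm at most $B_g(t-t^-)\eps/L$, so its $k$-mean has error at most $B_gr_\ell/(\bar ML)\le u_\ell$. Each rounding adds at most $u_\ell/2$. Every estimate is a sum of at most $M+1$ such terms, and $\frac32(M+1)u_\ell\le r_\ell/(50B_gL_f)$.
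\end{proof}

\begin{lem}[\bf Bias]\label{lem:bias}
We have $\big\|\sum_{\ell=0}^M2r_\ell\,PQ^\ell_{\dn t\ell}-\nabla(\Phi-h)(x_t)\big\|\le\eps/25$.
\end{lem}
\begin{proof}
Let $X(x;z)=\nabla g(x;\omega,\xi_0)\nabla f_\omega(g_\omega(x))$. It is $L$-Lipschitz in $x$, its norm is at most $\sigma$, and its mean is $\nabla(\Phi-h)(x)$.

Suppose that $z$ is good. Lemma~\ref{lem:inner} gives $\|X_{t'}^\ell(z)-X(x_{t'};z)\|\le r_\ell/50$. For $\ell<M$, the two points in the numerator of \eqref{eq:Q} are at most $r_\ell/L$ apart, so the numerator has norm at most $r_\ell+3r_\ell/50\le2r_\ell$. For $\ell=M$ its norm is at most $B_fB_g\le r_M$. Hence $\Pi$ has no effect, and $\sum_\ell2r_\ell Q^\ell_{\dn t\ell}(z)$ telescopes to $X_t^0(z)$. This is within $\eps/50$ of $X(x_t;z)$.

For an arbitrary $z$, the sum is within $4r_M+\sigma\le5I\eps$ of $X(x_t;z)$. The bias is therefore at most $\eps/50+5I\eps/(2m_M)$. This is at most $\eps/25$, since $m_M\ge C_0I^2$.
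\end{proof}

\begin{lem}[\bf The streams are windowed]\label{lem:windowed}
For each $\ell$, the stream $(Q_t^\ell)$ is $(\Lambda,m_\ell)$-windowed.
\end{lem}
\begin{proof}
There is nothing to prove for $\ell=M$, where the only window is the root. Let $\ell<M$. Each of the $2p$ coordinates of a label takes at most $1+8\bar M\sqrt p\,H_\ell\le9\bar M\sqrt p\,I$ values, so $\ln|\cY|\le\Lambda$.

Let $W$ be a non-root window of $2^i$ queries with first time $a$. Then $2^{\ell+i}$ divides $a$, and every time $t$ of $W$ satisfies $a\le t<a+2^{\ell+i}$. So the chain $t,t^-,(t^-)^-,\dots$ passes through $a$. If $i\ge1$, then $a'=a$, and the chain from $\dn t{\ell+1}$ also passes through $a$. If $i=0$, then $\dn t{\ell+1}=a'$. In both cases $Q_t^{\ell,W}$ is well defined, and it uses only the increments \eqref{eq:yt} at times of $W$ after $a$. It equals $Q_t^\ell(z)$ at the true offsets
\[
\big(y_a^\ell-[c_a]_\ell,\;\;y_{a'}^{\ell+1}-[c_a]_{\ell+1}\big)\in\Gamma_\ell\times\Gamma_{\ell+1}.
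\]
If $z$ is good up to time $a$, each offset has norm at most
\[
\frac{r_M}{50B_gL_f}+B_g\|x_a-x_{a'}\|+\sigma_g+\frac{u_M}2\le\frac{4r_M}{B_gL_f},
\]
so the pair is a label. Let $Y_W(z)$ be this pair when it is a label, and $(0,0)$ otherwise. This map depends only on $x_0,\dots,x_a$. The error in Definition~\ref{def:win}(ii) is at most twice the probability that $z$ is not good, and hence at most $1/m_M\le1/m_\ell$.
\end{proof}

\begin{lem}[\bf Cost of an epoch]\label{lem:cost}
An epoch makes $\tO(\sqrt p\,I^2)$ stochastic calls. If $p=1$, it makes $\tO(I^2)$ outer calls.
\end{lem}
\begin{proof}
Fix $\ell$ and write $H=H_\ell$. The result of every call is stored, so the $R$ repetitions need no new calls.

Consider one sample of a window of $2^i$ queries. For each $j<i$, the window contains $2^{i-j-1}$ times with $t-t^-=2^{\ell+j}$. The increments at scales $\ell$ and $\ell+1$ for such a time cost $\tO(4^j)$ calls. The Jacobians cost at most $2^i+1$ calls, and $c_a$ costs $\tO(1)$. The total is $\tO(4^i)$. The root also needs \eqref{eq:y0}, which costs $\tO(H^2)$, so the same bound holds there.

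There are $H/2^i$ windows of this length, each with $\tO(m_\ell)$ samples. Scale $\ell$ therefore costs
\[
\tO(m_\ell)\sum_{i\le\log_2H}\frac H{2^i}\,4^i=\tO(m_\ell H^2)=\tO(\sqrt p\,I^2).
\]
The term $h$ adds $m_\ell H$ calls. There are $M+1$ scales.

Now let $p=1$. A sample of the root makes at most $2H$ outer calls. For a sample of any other window, every argument of $\nabla f_\omega$ lies in $\Gamma_\ell$, since $\Gamma_{\ell+1}\subset\Gamma_\ell$. A $k$-mean is an average of observed values, and every $g(\cdot;\omega,\xi)$ is $B_g$-Lipschitz. So the increments along a chain sum to at most $B_gI\eps/L+Mu_M$ in absolute value. By \eqref{eq:sub}, all arguments are then within $Cr_M/(B_gL_f)=C\bar MHu_\ell$ of $c_a$. That interval contains $\tO(H)$ lattice points. There are fewer than $2H$ windows, so scale $\ell$ makes $\tO(m_\ell H^2)=\tO(I^2)$ outer calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
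Fix an epoch. Each answer at scale $\ell$ is used in exactly $2^\ell$ steps, so its mean squared error over steps equals its mean squared error over queries. By Lemma~\ref{lem:windowed} and Theorem~\ref{thm:track}, the trackers contribute to $\rms{G-\nabla\Phi(x)}$ at most
\[
\sum_{\ell=0}^M2r_\ell\cdot\frac{C(M+1)(\ln m_\ell)^{5/4}\Lambda^{1/4}}{\sqrt{m_\ell}}\le\frac\eps{25}.
\]
To check the inequality, put $\chi=\ln(3p\sigma/\eps)$. Then $M+1=\cO(\chi)$, $\ln m_\ell=\cO(\chi\ln C_0)$ and $\Lambda=\cO(p\chi)$. The sum is thus $\cO(\eps(\ln C_0)^{5/4}/\sqrt{C_0})$, and $C_0$ is large.

The conditional means of the $\hat h^\ell_{\dn t\ell}$ telescope to $\nabla h(x_t)$, and each has variance at most $r_\ell^2/m_\ell$. They contribute at most $\sum_\ell r_\ell/\sqrt{m_\ell}\le\eps/25$. Together with Lemma~\ref{lem:bias}, this gives $\rms{G-\nabla\Phi(x)}\le3\eps/25\le\eps/8$ in every epoch. By Lemma~\ref{lem:descent}, the output is $\eps$-stationary.

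There are at most $1+4L\Delta/(\eps^2I)$ epochs, and $I\le2\sigma/\eps$. Lemma~\ref{lem:cost} now gives \eqref{eq:rate}.
\end{proof}

\section{Proof of Theorem \ref{thm:dp}}
\paragraph{From $V$ to the gradient.} For an estimate $\widehat V=(\widehat V_1,\widehat V_2,\widehat V_3)$ of $PV(x)$, let
\[
G=\widehat V_1+B_f^{-1}\,\widehat V_2\,\nabla f\big(\widehat V_3/(B_gL_f)\big).
\]
Since $\|\nabla f\|\le B_f$ and $\|\nabla g\|\le B_g$, the error of $G$ is at most the sum of the errors of the three blocks. So $\|G-\nabla\Phi(x)\|\le2\|\widehat V-PV(x)\|$. Taking $\widehat V=PV(x')$ shows that $\Phi$ is $2L_V$-smooth. Taking $\widehat V=0$ shows that $\|\nabla\Phi\|\le2B_V$.

\paragraph{Parameters.} Put
\begin{gather*}
b=\lceil\log_2nK\rceil+2,\qquad m=K\lfloor n/b^2\rfloor,\qquad\lambda=\ln m,\qquad\rho=\frac{\ep^2}{9\ln(1/\dep)},\qquad\kappa=\frac{\sqrt{\rho/K}}{4\sqrt\lambda},\\
\Upsilon'=\frac{\sqrt D}{m\kappa}=\tO(\Upsilon),\qquad
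\eps=C_1\Big(\frac{B_V\lambda^{5/4}}{\sqrt m}+(L_V\Delta B_V)^{1/3}\Upsilon'^{2/3}+B_V\Upsilon'\Big),
\end{gather*}
where $C_1$ is a large constant. If $\eps>B_V$, return $x_0$. Otherwise let $I=2^M$ be the least power of two that is at least $B_V/\eps$, and let $r_\ell=2^\ell\eps$. Let $N$ be the least multiple of $I$ that is at least $8L_V\Delta/\eps^2$.

\paragraph{Protocol.} Take $N$ normalized steps of length $\eps/(2L_V)$. When $2^\ell$ divides $t$, scale $\ell\le M$ forms the query
\[
z\mapsto\big(V(x_t;z)-\mathbf1_{\{\ell<M\}}V(x_{\dn t{\ell+1}};z)\big)/r_\ell,
\]
whose norm is at most one. It submits this query $m$ times and averages the answers. Each scale uses a single copy of $\Reuse(m,T_\ell,\kappa)$ for the whole run, with $T_\ell=mN/2^\ell$. The estimate $\widehat V_t$ is the sum over $\ell$ of $r_\ell$ times the latest averaged answer of scale $\ell$.

There are $(M+1)(J+1)\le b^2$ groups. Each client assigns $m/K$ records to each group, using every record at most once. The laws in each group then average to $P$. For group $j$, each client sends
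\[
\frac Km\sum_iw_i^j\,\Pi(q(z_i^j))+\mathcal N(0,Ks_j^2\Id),
\]
where the sum runs over its own records. The server broadcasts the average of these messages, which is distributed as $a_t^j$. The clients then update their weights locally.

\paragraph{Privacy.} Given the broadcasts, a record affects only the $T_\ell$ messages of its own group, each by at most $4K/m$. The parameter in Lemma~\ref{lem:gauss} is $T_\ell(4K/m)^2/(2Ks_j^2)\le K\kappa^2/2\le\rho$. Finally, $\rho+2\sqrt{\rho\ln(1/\dep)}\le\ep$.

\paragraph{Accuracy.} The means of the scaled queries telescope to $PV(x_t)$. The noise in an averaged answer of scale $\ell$ has mean squared norm $Ds_0^2/m=16\,\Upsilon'^2N/2^\ell$. By Theorem~\ref{thm:reuse} and convexity,
\[
\rms{\widehat V-PV(x)}\le\sum_{\ell=0}^Mr_\ell\Big(\frac{C\lambda^{5/4}}{\sqrt m}+4\Upsilon'\sqrt{N/2^\ell}\Big)
\le C\Big(\frac{B_V\lambda^{5/4}}{\sqrt m}+\Upsilon'\eps\sqrt{NI}\Big).
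\]
We have $I\le2B_V/\eps$ and $N\le8L_V\Delta/\eps^2+I$, so $\eps^2NI\le16L_V\Delta B_V/\eps+4B_V^2$. For large $C_1$ the error is therefore at most $\eps/16$, and $\rms{G-\nabla\Phi(x)}\le\eps/8$. Lemma~\ref{lem:descent}, with smoothness constant $2L_V$, shows that a random iterate is $\eps$-stationary. The running time is polynomial because $\eps\ge B_V/\sqrt m$.\qed

\end{document}
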